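\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\1}{\mathbf{1}}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\rank}{\mathsf{rank}}
\newcommand{\srpt}{\textnormal{SRPT}}
\newcommand{\srpte}{\textnormal{SRPT-E}}
\newcommand{\srptb}{\textnormal{SRPT-B}}
\newcommand{\srptrb}{\textnormal{SRPT-RB}}
\newcommand{\psjfe}{\textnormal{PSJF-E}}
\newcommand{\by}[1]{&&\text{\footnotesize[#1]}}

\title{The Optimal Approximation Ratio for M/G/1 Scheduling\\
with Bounded Size Estimates}
\author{Claude}
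\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mean response time in an M/G/1 queue whose scheduler sees, for a job
of size~$s$, only an estimate in $[\beta s,\alpha s]$. Sizes and estimates are
assumed to have densities. The benchmark is Shortest Remaining Processing Time
(SRPT) run on the true sizes. Scully, Grosof, and Mitzenmacher gave a policy
whose ratio to SRPT is at most $3.5\alpha/\beta$ and tends to~$1$ as
$\alpha,\beta\to1$, and a second policy with ratio at most $1.5\alpha/\beta$.

We show that the best possible guarantee is exactly $\alpha/\beta$. We give a
simple randomized policy that uses no knowledge of $\alpha$, $\beta$, the load,
or the distributions, and that has ratio at most $\alpha/\beta$ whenever
$\beta\le1\le\alpha$. For all other $\alpha$ and~$\beta$ its ratio is below
$\alpha/\beta+1/2$, and rescaling the estimates using one completed job
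restores the bound $\alpha/\beta$. Conversely, no policy can guarantee a ratio
below $\alpha/\beta$, even if it knows the distributions.

Our analysis also improves the guarantees of the two earlier deterministic
policies, from $3.5\alpha/\beta$ to $\alpha/\beta+1$ and from
$1.5\alpha/\beta$ to $\alpha/\beta+1/2$.
\end{abstract}

\section{Introduction}

A preemptive server that knows the size of every job minimizes mean response
time by running \emph{Shortest Remaining Processing Time} (SRPT)~\cite{schrage}.
Most schedulers have to make do with estimates of those sizes. How much response
time must they lose as a result, and which policy loses the least?

Scully, Grosof, and Mitzenmacher~\cite{sgm} studied this question in the M/G/1
queue with \emph{$(\beta,\alpha)$-bounded} estimates, meaning that a job of
size~$s$ has an estimate between $\beta s$ and~$\alpha s$. They measure a policy
$\pi$ by its \emph{approximation ratio} $\E[T_\pi]/\E[T_\srpt]$, where $T$
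denotes response time. A policy is \emph{consistent} if the ratio tends to~$1$ as
$\alpha,\beta\to1$, and it \emph{degrades gracefully} if the ratio is at most a
constant times $\alpha/\beta$. Their main theorem is that \emph{SRPT with Bounce}
(SRPT-B) has both properties, with constant~$3.5$, although it knows neither
$\alpha$ nor~$\beta$. For \emph{Preemptive Shortest Job First with Estimates}
(PSJF-E), which is not consistent, they obtain the constant~$1.5$. Mitzenmacher
and Shahout~\cite[Section~2.3]{survey} list improving these constants as an open
problem.

We determine the optimal guarantee: it is $\alpha/\beta$, with no lower-order
term. Our policy, \emph{SRPT with Randomized Bounce} (SRPT-RB), differs from
SRPT-B only in its treatment of jobs that outlive their estimates, and it needs
no more information than SRPT-B does. It attains $\alpha/\beta$ whenever
$\beta\le1\le\alpha$. If instead the estimates are all too large or all too
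small, it pays an additive term of less than~$1/2$, which can be removed by
observing a single completed job. We also prove that SRPT-B and PSJF-E are
within an additive constant of the optimal guarantee. Table~\ref{tab} collects
the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Policy & Parameters & Bound in \cite{sgm} & This paper\\
\midrule
SRPT-RB & $\beta\le1\le\alpha$ & & $\le\alpha/\beta$\\
SRPT-RB & all & & $<\alpha/\beta+1/2$\\
SRPT-RB, rescaled using one job & all & & $\le\alpha/\beta$\\
SRPT-B & all & $\le3.5\alpha/\beta$ & $\le\alpha/\beta+1$\\
PSJF-E & all & $\le1.5\alpha/\beta$ & $\le\alpha/\beta+1/2$\\
Any policy & all & & $\ge\alpha/\beta$\\
\bottomrule
\end{tabular}
\caption{Worst-case approximation ratios in the M/G/1 with
$(\beta,\alpha)$-bounded estimates, where sizes and estimates have densities.}
\label{tab}
\end{table}

Section~\ref{sec:model} sets up the model, Section~\ref{sec:results} states the
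theorems, and Section~\ref{sec:overview} outlines the proofs.

\subsection{Related Work}

The closest work is that of Scully et al.~\cite{sgm}. From it we take the model,
the idea of letting a job's rank bounce, and the idea of capping the bounce at
the initial rank. Their proof compares SRPT-B to an auxiliary policy, SRPT-SE,
using the SOAP formula~\cite{soap}, and compares SRPT-SE to SRPT using the work
integral of~\cite{wine}. SRPT-SE has ratio at most $\alpha/\beta$, but it needs
the true sizes. We also use the SOAP formula and an integral formula for SRPT,
and SRPT-SE guides our choice of randomization. The randomized bounce, the
direct comparison with SRPT, and the matching lower bound are new here.

Earlier, Wierman and Nuyens~\cite{wn} bounded the performance of size-based
policies under other error models, and Mitzenmacher~\cite{mitz} derived response
time formulas for policies run on predicted sizes. The harm done by
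underestimated jobs, and heuristics that limit it, were studied empirically
in~\cite{psbs,seh}. More recently, Moseley et al.~\cite{moseley} considered
errors in predicted size \emph{distributions}, and Liu et al.~\cite{liu} showed
that sparse one-bit predictions match the heavy-traffic order of SRPT for a
class of size distributions.

For adversarial arrivals with distortion $\mu=\alpha/\beta$, Azar et
al.~\cite{alt1,alt2} gave competitive ratios $O(\mu^2)$ and $O(\mu\log\mu)$.
Gupta et al.~\cite{gkpw} reached the optimal order $O(\mu)$, and \cite{late}
extends this to estimates that arrive during service. These results need no
stochastic assumptions, but they locate the ratio only up to a constant factor.
Our lower bound combines two familiar ingredients: nearly memoryless sizes, as
in lower bounds for nonclairvoyant scheduling~\cite{mpt}, and the heavy-traffic
behavior of SRPT with bounded sizes~\cite{lwz}. Randomizing the moment at which
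to give up on a job is also an old idea, found in ski rental~\cite{kmmo} and in
randomized multilevel feedback~\cite{kp}.

\section{Model and Preliminaries}
\label{sec:model}

Jobs arrive at a unit-speed server in a Poisson process of rate~$\lambda$, and
preemption is free. The jobs' pairs of size and estimate are i.i.d.\ copies of a
pair $(S,Z)$ of positive random variables, independent of the arrival times.
Throughout, we assume that the load $\rho=\lambda\E[S]$ is less than~$1$ and
that each of $S$ and~$Z$ has a density. This is slightly weaker than the joint
density assumed in~\cite{sgm}. We allow $\E[S^2]=\infty$.

\begin{definition}
For $0<\beta\le\alpha$, estimates are \emph{$(\beta,\alpha)$-bounded} if
$\beta S\le Z\le\alpha S$ almost surely. A pair $(s,z)$ of positive numbers is
\emph{feasible} if $\beta s\le z\le\alpha s$.
\end{definition}

The scheduler learns a job's estimate when it arrives and its size when it
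completes. It always knows the job's \emph{age}, the service received so far.
Only the benchmark SRPT sees sizes in advance.

The policies we analyze serve the job of least \emph{rank}, breaking ties in
order of arrival. A job's rank depends on its estimate~$z$, its age~$a$, and a
\emph{seed}~$u$. The seed is drawn when the job arrives, as an independent copy
of $U\sim\mathrm{Uniform}(0,1)$.

\begin{definition}
\label{def:policies}
\emph{SRPT with Randomized Bounce} has rank function
\[
\rank_\srptrb(z,u,a)=
\begin{cases}
z-a & \text{if } a\le z,\\[2pt]
\dfrac{uz\,(a-z)}{a-uz} & \text{if } a>z.
\end{cases}
\]
The following policies, all studied in~\cite{sgm}, ignore the seed:
\[
\rank_\srpte=z-a,\qquad \rank_\srptb=\min\{|z-a|,z\},\qquad \rank_\psjfe=z.
\]
\end{definition}

Under SRPT-RB, a job's rank falls from $z$ to~$0$ and then rises toward the
random ceiling~$uz$.

\begin{definition}
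A policy is \emph{capped} if, for all $z$ and~$u$, the function
$a\mapsto\rank(z,u,a)$ starts at~$z$, stays in $[0,z]$, is continuous and
piecewise smooth, and is first nonincreasing and then nondecreasing.
\end{definition}

SRPT-RB, SRPT-B, and PSJF-E are capped. Our lower bound covers arbitrary
policies, for which we define
$\E[T_\pi]=\lambda^{-1}\liminf_{t\to\infty}t^{-1}\int_0^t\E[N(\tau)]\d\tau$.
Here $N(\tau)$ is the number of jobs at time~$\tau$ in an initially empty system.
For rank-based policies, this is the usual steady-state mean response time by
Little's law. We write $x^+=\max\{x,0\}$.

\section{Description of Main Results}
\label{sec:results}

All results are under the assumptions of Section~\ref{sec:model}. The first is
our main upper bound.

\begin{theorem}[Performance of SRPT-RB]
\label{thm:rb}
In an M/G/1 with $(\beta,\alpha)$-bounded estimates, let
\[
K(\alpha,\beta)=\frac12\max\Bigl\{0,\;1-\alpha^2,\;1-\frac1\beta\Bigr\}<\frac12.
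\]
\begin{enumerate}[(a)]
\item We have
\[
\E[T_\srptrb]\le\frac\alpha\beta\E[T_\srpt]-\Bigl(\frac\alpha\beta-1\Bigr)\E[S]
+K(\alpha,\beta)\Bigl(\frac1\rho\ln\frac1{1-\rho}-1\Bigr)\E[S].
\]
\item SRPT-RB has approximation ratio at most $\alpha/\beta+K(\alpha,\beta)$.
In particular, it is consistent, uniformly over $\lambda$ and $(S,Z)$.
\item If $\beta\le1\le\alpha$, then SRPT-RB has approximation ratio at
most~$\alpha/\beta$.
\end{enumerate}
\end{theorem}

If $c\in[\beta,\alpha]$, the estimates $Z/c$ are $(\beta/c,\alpha/c)$-bounded
with $\beta/c\le1\le\alpha/c$. Part~(c) therefore gives the following.

\begin{corollary}
\label{cor:rescale}
For any $0<\beta\le\alpha$ and any $c\in[\beta,\alpha]$, SRPT-RB run on the
estimates $z/c$ has approximation ratio at most~$\alpha/\beta$.
\end{corollary}

Finding such a $c$ takes no prior knowledge: the ratio $z/s$ of any one job
completed in an earlier busy period will do. If $\beta$ happens to be known, one
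can take $c=\beta$. Then no job outlives its estimate, and the policy is simply
SRPT-E run on $z/\beta$.

The ratio $\alpha/\beta$ cannot be improved for any $\alpha$ and~$\beta$. This is
trivial when $\alpha=\beta$, and the next theorem covers the remaining cases.

\begin{theorem}[Lower Bound for All Policies]
\label{thm:lower}
For all $\alpha>\beta>0$ and $\varepsilon>0$, there is an M/G/1 with
$(\beta,\alpha)$-bounded estimates, in which $(S,Z)$ has a joint density, such
that every policy has approximation ratio at least $\alpha/\beta-\varepsilon$.
This includes randomized policies that know $\lambda$ and the distribution of
$(S,Z)$.
\end{theorem}

Finally, we sharpen the guarantees for the deterministic policies of~\cite{sgm}.

\begin{theorem}[Performance of SRPT-B and PSJF-E]
\label{thm:det}
In an M/G/1 with $(\beta,\alpha)$-bounded estimates:
\begin{enumerate}[(a)]
\item PSJF-E has approximation ratio at most $\alpha/\beta+1/2$.
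\item SRPT-B has approximation ratio at most $\alpha/\beta+1$.
\item If $\beta\le1\le\alpha$ and $\alpha/\beta\ge4$, then SRPT-B has
approximation ratio at most~$\alpha/\beta$.
\end{enumerate}
\end{theorem}

\subsection{Discussion of the Results}

The SRPT-B bound in~\cite{sgm} has the form of Theorem~\ref{thm:rb}(a) without
the negative term, and with $K(\alpha,\beta)$ replaced by
\[
\Bigl(\frac32\alpha\1(\beta<1)+1\Bigr)
\min\Bigl\{1,\max\Bigl\{1-\frac1\alpha,\frac1\beta-1\Bigr\}\Bigr\}.
\]
That coefficient is never smaller than ours, is unbounded, and vanishes only at
$\alpha=\beta=1$. Ours is below $1/2$ and vanishes on the whole range
$\beta\le1\le\alpha$. For estimates within a factor of~$2$ in either direction,
the bounds of~\cite{sgm} give ratios of $8$ for SRPT-B and $6$ for PSJF-E, while
SRPT-RB attains the optimal value~$4$.

Some condition on the scale of the estimates is needed in
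Theorem~\ref{thm:rb}(c). Appendix~\ref{app} shows that a non-idling policy that
carries no information between busy periods cannot attain $\alpha/\beta$ for all
$\alpha$ and~$\beta$ at once.

\section{Proof Overview}
\label{sec:overview}

The comparison of SRPT-SE with SRPT in~\cite{sgm} already spends the full
factor~$\alpha/\beta$, so any further loss would be too much for us. We compare
with SRPT directly. Imagine building up the arrival stream by adding job types in
increasing order of \emph{estimate}. We ask how much each new type adds to the
mean response time of each policy.

\subsection{Costs and Budgets}

Under a capped policy, a new job of size~$s$ and estimate~$z$ interacts with the
jobs of a smaller estimate~$y$ in three ways.
\begin{itemize}
\item It waits for them before it starts. The resulting term, which we
call~$A$, is the same for all capped policies.
\item It is overtaken by those that arrive before age~$L$, the last age at which
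its rank exceeds~$y$.
\item It blocks them during the $\ell$ units of service in which its rank is at
most~$y$.
\end{itemize}
The last two effects combine into a \emph{cost} of $L+\alpha\ell^2/(2y)$. On the
SRPT side, we show that $\alpha/\beta$ times the added response time pays
for~$A$ and leaves an explicit \emph{budget} for each~$y$
(Proposition~\ref{prop:budget}). Costs and budgets are integrated against the
same measure. What remains is an inequality between real numbers, which involves
neither the load nor the distributions.

\subsection{Choosing the Bounce}

If a job with $s>z$ bounces above rank~$y$ just before it completes, then $L$
jumps from $z-y$ to~$s$ with almost no saving in~$\ell$. If it bounces late,
then $\ell^2$ can be large. A random bounce hedges between these risks.

To choose its law, we imitate SRPT-SE, whose rank $(z/s)(s-a)$ gives
$L=s(1-y/z)$. Let $G(a)$ be the probability that the rank is still at most~$y$
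at age $a>z$. Then $\E[L]=s-(s-z+y)G(s)$, so matching SRPT-SE for every $s>z$
forces
\begin{equation}
\label{eq:G}
G(a)=\frac{ya}{z(a-z+y)}.
\end{equation}
Solving $G(a)=u$ for $y$ gives the rank function of SRPT-RB. The resulting
$\E[\ell^2]$ turns out to fit within the budget.

\section{Background on M/G/1 Response Times}
\label{sec:background}

Let $f_S$ and $f_Z$ be the densities of $S$ and~$Z$, and define
\[
g(r)=\frac1{1-\lambda\E[S\1(S\le r)]},\qquad
h(y)=\frac1{1-\lambda\E[S\1(Z\le y)]}.
\]
Both functions are absolutely continuous and nondecreasing, going from $1$ to
$1/(1-\rho)$, and
\begin{equation}
\label{eq:derivs}
\d g(r)=\lambda g(r)^2\,rf_S(r)\d r,\qquad
\d h(y)=\lambda h(y)^2\,\E[S\mid Z=y]f_Z(y)\d y.
\end{equation}

\subsection{Capped Policies}

Fix a capped policy~$\pi$. For $0<y<z$, let
\begin{align*}
L(s,z,u,y)&=\sup\{a\in[0,s):\rank_\pi(z,u,a)>y\},\\
\ell(s,z,u,y)&=\text{the length of the interval }
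\{a\in[0,s):\rank_\pi(z,u,a)\le y\}.
\end{align*}

\begin{proposition}[special case of {\cite[Theorem~5.5]{soap}}]
\label{prop:soap}
Under a capped policy~$\pi$, a job with size~$s$, estimate~$z$, and seed~$u$ has
expected response time
\[
\frac\lambda2h(z)^2\,\E\bigl[S^2\1(Z\le z)+\ell(S,Z,U,z)^2\1(Z>z)\bigr]
+\int_0^sh\Bigl(\sup_{b\in[a,s)}\rank_\pi(z,u,b)\Bigr)\d a.
\]
\end{proposition}

The two terms are the job's \emph{waiting time} and \emph{residence time}. This
is the specialization used in~\cite{sgm}, except that a job's descriptor is now
$(z,u)$. It relies on three facts. A job's worst rank is its estimate. Its rank
is at most any given threshold on a single interval of ages. Finally, $Z$ has no
atoms.

\subsection{SRPT}

We need one calculus identity. Let
\[
H(x,s)=\int_x^\infty\frac{\min\{s,r\}^2}{2r^2}\d r
=\frac{\min\{s,x\}^2}{2x}+(s-x)^+,
\]
with $H(0,s)=s$. If $k$ is continuous and nondecreasing with $k(0)=1$, then
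writing $k(r)=1+\int_0^r\d k(x)$ and swapping integrals gives
\begin{equation}
\label{eq:parts}
\int_0^\infty\frac{\min\{s,r\}^2}{2r^2}k(r)\d r=s+\int_0^\infty H(x,s)\d k(x).
\end{equation}

The next formula is the work integral of~\cite{wine} evaluated for SRPT. We
derive it for completeness.

\begin{proposition}
\label{prop:srpt}
$\displaystyle\E[T_\srpt]=\int_0^\infty\frac{\E[\min\{S,r\}^2]}{2r^2}\,g(r)\d r$.
\end{proposition}

\begin{proof}
By Schrage and Miller~\cite{sm}, a job of size $s$ has expected response time
$\frac\lambda2g(s)^2\E[\min\{S,s\}^2]+\int_0^sg(r)\d r$. Averaging over $s$ and
using~\eqref{eq:derivs},
\[
\E[T_\srpt]=\int_0^\infty\frac{\E[\min\{S,x\}^2]}{2x}\d g(x)
+\E[S]+\int_0^\infty\E[(S-x)^+]\d g(x).
\]
This equals $\E[S+\int_0^\infty H(x,S)\d g(x)]$, so \eqref{eq:parts} with $k=g$
completes the proof.
\end{proof}

In particular, $\E[T_\srpt]\le\E[S]/(1-\rho)<\infty$. We also use a known lower
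bound.

\begin{proposition}[{\cite[Theorem~5.8]{who}}]
\label{prop:log}
$\displaystyle\E[T_\srpt]\ge\Bigl(\frac1\rho\ln\frac1{1-\rho}\Bigr)\E[S]$.
\end{proposition}

\section{Comparing Capped Policies to SRPT}
\label{sec:compare}

For feasible $(s,z)$ and $0<y<z$, define the \emph{cost} of a capped
policy~$\pi$ and the \emph{budget} by
\begin{align*}
C_\pi(s,z,y)&=\E\Bigl[L(s,z,U,y)+\frac{\alpha}{2y}\ell(s,z,U,y)^2\Bigr],\\
B(s,z,y)&=\frac{\alpha s^2}{2z}+\frac{\alpha s-y}{2\beta}.
\end{align*}
Both terms of the budget are positive, because $\alpha s\ge z>y$. Also let
\[
q(z)=\lambda\E[S^2\1(Z\le z)],\qquad A=\tfrac12\E[q(Z)h(Z)^2].
\]
Whenever we swap integrals in this section, the integrand is nonnegative.

\subsection{Upper Bound for Capped Policies}

\begin{proposition}
\label{prop:cost}
For every capped policy $\pi$,
\[
\E[T_\pi]-\E[S]\le A+\E\Bigl[\int_0^ZC_\pi(S,Z,y)\d h(y)\Bigr].
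\]
\end{proposition}

\begin{proof}
We average the two terms of Proposition~\ref{prop:soap}. The mean waiting time is
\[
A+\frac12\int_0^\infty\E\bigl[\ell(S,Z,U,y)^2\1(Z>y)\bigr]\,
\lambda h(y)^2f_Z(y)\d y.
\]
Since $\E[S\mid Z=y]\ge y/\alpha$, \eqref{eq:derivs} gives
$\lambda h(y)^2f_Z(y)\d y\le(\alpha/y)\d h(y)$. The mean waiting time is thus at
most $A+\E[\int_0^Z\frac{\alpha}{2y}\ell(S,Z,U,y)^2\d h(y)]$.

For the residence time, write $h(v)=1+\int_0^z\1(v>y)\d h(y)$ for $v\in[0,z]$.
The ages $a$ at which $\sup_{b\in[a,s)}\rank_\pi(z,u,b)>y$ form an interval of
length $L(s,z,u,y)$. So the expected residence time of a job with parameters
$(s,z,u)$ is $s+\int_0^zL(s,z,u,y)\d h(y)$. Averaging this and adding the waiting
time gives the claim.
\end{proof}

\subsection{Lower Bound for SRPT}

We first decompose $\E[T_\srpt]$ by adding job types in order of estimate. The
stream of jobs with estimate at most~$t$ is described by
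\[
\sigma_t(r)=\lambda\E[S\1(Z\le t,\,S\le r)],\quad
k_t(r)=\frac1{1-\sigma_t(r)},\quad
M_t(r)=\E[\min\{S,r\}^2\1(Z\le t)].
\]
These are deterministic functions of $t$ and~$r$. We write $k_Z$ and $M_Z$ for
their values at $t=Z$.

\begin{lemma}
\label{lem:marginal}
We have $\E[T_\srpt]=\E[I(S,Z)+J(S,Z)]$, where
\[
I(s,z)=\int_0^\infty\frac{\min\{s,r\}^2}{2r^2}k_z(r)\d r,\qquad
J(s,z)=s\int_s^\infty\frac{\lambda M_z(r)k_z(r)^2}{2r^2}\d r.
\]
\end{lemma}

\begin{proof}
Fix $r$. As functions of~$t$, both $M_t(r)$ and $\sigma_t(r)$ are bounded,
nondecreasing, absolutely continuous, and zero at $t=0$. As $t\to\infty$, we
have $M_t(r)\to\E[\min\{S,r\}^2]$ and $k_t(r)\to g(r)$. The product rule in $t$
gives
\begin{align*}
\E[\min\{S,r\}^2]\,g(r)
&=\int_0^\infty k_t(r)\d_tM_t(r)+\int_0^\infty M_t(r)k_t(r)^2\d_t\sigma_t(r)\\
&=\E\bigl[\min\{S,r\}^2k_Z(r)\bigr]
+\E\bigl[\lambda S\1(S\le r)M_Z(r)k_Z(r)^2\bigr].
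\end{align*}
Divide by $2r^2$, integrate over~$r$, and apply Proposition~\ref{prop:srpt}.
\end{proof}

\begin{lemma}
\label{lem:pointwise}
For every feasible $(s,z)$,
\[
\frac\alpha\beta\bigl(I(s,z)+J(s,z)-s\bigr)
\ge\frac12q(z)h(z)^2+\int_0^zB(s,z,y)\d h(y).
\]
\end{lemma}

\begin{proof}
Write $k=k_z$, $\sigma=\sigma_z$, and $R=z/\beta$, and note that $s\le R$. Since
$S$ has a density, $k$ is absolutely continuous, with $k(0)=1$ and
$\d k=k^2\d\sigma$. A job with estimate at most $z$ has size at most~$R$, so
\begin{equation}
\label{eq:saturate}
k(r)=h(z)\quad\text{and}\quad\int_0^rx\d\sigma(x)=q(z)\qquad\text{for all }r\ge R.
\end{equation}
Define
\[
\Delta=q(z)h(z)^2-\int_0^Rx\d k(x)=\int_0^Rx\bigl(k(R)^2-k(x)^2\bigr)\d\sigma(x)\ge0.
\]

We start with~$J$. Keeping only the jobs with $S\le r$ in the definition of
$M_z(r)$ shows that $\lambda M_z(r)\ge\int_0^rx\d\sigma(x)$. Using monotonicity
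of $k$ for $r<R$ and \eqref{eq:saturate} for $r\ge R$, we get
\[
\lambda M_z(r)k(r)^2\ge\int_0^rx\d k(x)+\Delta\1(r\ge R).
\]
Substituting into $J$ and swapping integrals,
\[
J(s,z)\ge\int_0^R\frac{sx}{2\max\{s,x\}}\d k(x)+\frac{s\Delta}{2R}
=\int_0^R\frac{\min\{s,x\}}2\d k(x)+\frac{s\Delta}{2R}.
\]

Next, $I(s,z)-s=\int_0^RH(x,s)\d k(x)$ by~\eqref{eq:parts}. For $0<x\le R$,
\[
H(x,s)+\frac{\min\{s,x\}}2=\frac s2+\frac{s^2}{2\max\{s,x\}}\ge\frac s2+\frac{s^2}{2R}.
\]
The measure $\d k$ has total mass $h(z)-1$, and $\alpha/(\beta R)=\alpha/z$.
Therefore
\begin{equation}
\label{eq:almost}
\frac\alpha\beta\bigl(I(s,z)+J(s,z)-s\bigr)
\ge\Bigl(\frac{\alpha s}{2\beta}+\frac{\alpha s^2}{2z}\Bigr)(h(z)-1)
+\frac{\alpha s}{z}\cdot\frac\Delta2.
\end{equation}
The last term is at least $\Delta/2$, because $\alpha s\ge z$ and $\Delta\ge0$.

Finally, we bound $\Delta$ from below. If $r\le R$, then $Z\le\beta r$ implies
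both $Z\le z$ and $S\le r$. Hence $k(r)\ge h(\beta r)$, and
\[
\int_0^Rx\d k(x)=\int_0^R\bigl(h(z)-k(r)\bigr)\d r
\le\int_0^R\bigl(h(z)-h(\beta r)\bigr)\d r=\int_0^z\frac y\beta\d h(y).
\]
Thus $\Delta/2\ge\frac12q(z)h(z)^2-\int_0^z\frac{y}{2\beta}\d h(y)$. Substituting
this and $h(z)-1=\int_0^z\d h(y)$ into~\eqref{eq:almost} proves the lemma.
\end{proof}

Taking expectations in Lemma~\ref{lem:pointwise} and applying
Lemma~\ref{lem:marginal} gives the bound we need.

\begin{proposition}
\label{prop:budget}
$\displaystyle\frac\alpha\beta\bigl(\E[T_\srpt]-\E[S]\bigr)
\ge A+\E\Bigl[\int_0^ZB(S,Z,y)\d h(y)\Bigr]$.
\end{proposition}

\subsection{Combining the Two Bounds}

\begin{proposition}
\label{prop:compare}
Let $\pi$ be a capped policy and let $\kappa\ge0$. Suppose that
\[
C_\pi(s,z,y)-B(s,z,y)\le\kappa s\qquad
\text{for all feasible $(s,z)$ and all $y\in(0,z)$.}
\]
Then
\[
\E[T_\pi]-\E[S]\le\frac\alpha\beta\bigl(\E[T_\srpt]-\E[S]\bigr)
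+\kappa\Bigl(\frac1\rho\ln\frac1{1-\rho}-1\Bigr)\E[S],
\]
and $\pi$ has approximation ratio at most $\alpha/\beta+\kappa$.
\end{proposition}

\begin{proof}
By Propositions~\ref{prop:cost} and~\ref{prop:budget},
\[
\E[T_\pi]-\E[S]\le\frac\alpha\beta\bigl(\E[T_\srpt]-\E[S]\bigr)
+\kappa\,\E[S(h(Z)-1)].
\]
By~\eqref{eq:derivs},
$\lambda\E[Sh(Z)]=\int_0^\infty\d h(y)/h(y)=\ln\frac1{1-\rho}$. This gives the
first claim. The second follows from Proposition~\ref{prop:log} and
$\alpha/\beta\ge1$.
\end{proof}

\section{SRPT with Randomized Bounce (SRPT-RB)}
\label{sec:rb}

We verify the hypothesis of Proposition~\ref{prop:compare}, treating
overestimated and underestimated jobs separately. In this section and the next,
$(s,z)$ is feasible, $0<y<z$, and we drop the arguments of $L$, $\ell$, $C_\pi$,
and~$B$.

\subsection{Overestimated Jobs}

A job with $s\le z$ never bounces, so SRPT-RB and SRPT-B rank it identically.

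\begin{lemma}
\label{lem:over}
If $s\le z$ and $\pi\in\{\srptrb,\srptb\}$, then
$C_\pi-B\le\frac12(1-1/\beta)^+s$.
\end{lemma}

\begin{proof}
The rank is $z-a$ throughout, so $L=\min\{s,z-y\}$ and $\ell=s-L=(s-z+y)^+$. We
have $\ell\le ys/z$, because $ys/z-(s-z+y)=(z-s)(1-y/z)\ge0$. Hence
\begin{align*}
C_\pi&\le L+\frac{\alpha s}{2z}(s-L) \by{using $\ell\le ys/z$}\\
&\le\frac{\alpha s^2}{2z}+\frac L2. \by{using $\alpha s\ge z$}
\end{align*}
On the other hand, $\alpha s-y\ge z-y\ge L$, so
$B\ge\frac{\alpha s^2}{2z}+\frac L{2\beta}$. Subtract and use $0\le L\le s$.
\end{proof}

\subsection{Underestimated Jobs}

\begin{lemma}
\label{lem:moments}
If $s>z$, then under SRPT-RB, with expectations taken over the seed,
\[
\E[L]=s\Bigl(1-\frac yz\Bigr),\qquad\E[\ell^2]=y^2+\frac yz(s^2-z^2).
\]
\end{lemma}

\begin{proof}
The rank exceeds $y$ at ages in $[0,z-y)$ and is at most $y$ at ages in
$[z-y,z]$. For $a>z$ it is continuous and increasing in~$a$, since $uz<z$.
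Moreover, with $G$ as in~\eqref{eq:G},
\[
\frac{uz(a-z)}{a-uz}\le y\iff uz(a-z+y)\le ya\iff u\le G(a).
\]
We have $G(a)\le1$, because $z(a-z+y)-ya=(z-y)(a-z)\ge0$. So the rank at age
$a>z$ is at most $y$ with probability exactly~$G(a)$.

It follows that $L=z-y$ with probability $G(s)$, and $L=s$ otherwise. Therefore
\[
\E[L]=s-(s-z+y)G(s)=s-\frac{ys}z.
\]
The interval measured by $\ell$ starts at $z-y$ and contains an age $a\in(z,s)$
if and only if $U\le G(a)$. Hence
$\ell^2=y^2+\int_z^s2(a-z+y)\1(U\le G(a))\d a$, and
\[
\E[\ell^2]=y^2+\int_z^s\frac{2ya}z\d a=y^2+\frac yz(s^2-z^2).\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:under}
If $s>z$, then $C_\srptrb-B\le\frac12(1-\alpha^2)^+s$.
\end{lemma}

\begin{proof}
Let $x=s/z$, so that $1/\alpha\le x\le1/\beta$. By Lemma~\ref{lem:moments},
\[
C_\srptrb=\frac{\alpha s^2}{2z}+(z-y)\Bigl(x-\frac\alpha2\Bigr).
\]
Since $\alpha x\ge1$, we have $\alpha s-y\ge\alpha x(z-y)$. Together with
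$1/\beta\ge x$, this gives
\[
B\ge\frac{\alpha s^2}{2z}+(z-y)\frac{\alpha x^2}2.
\]
Subtracting,
\[
C_\srptrb-B\le(z-y)\,x\,\Bigl(1-\frac\alpha2\Bigl(x+\frac1x\Bigr)\Bigr).
\]
If $\alpha\ge1$, the last factor is nonpositive, because $x+1/x\ge2$. If
$\alpha<1$, then $x\ge1/\alpha>1$, so $x+1/x\ge1/\alpha+\alpha$ and the last
factor is at most $(1-\alpha^2)/2$. The lemma follows because $0\le(z-y)x\le s$.
\end{proof}

\subsection{Combining the Two Cases}

\begin{proof}[Proof of Theorem~\ref{thm:rb}]
By Lemmas~\ref{lem:over} and~\ref{lem:under}, Proposition~\ref{prop:compare}
applies to SRPT-RB with $\kappa=K(\alpha,\beta)$. This proves~(a) and the bound
in~(b). That bound depends only on $\alpha$ and~$\beta$, and it tends to~$1$ as
$\alpha,\beta\to1$. Part~(c) holds because $K(\alpha,\beta)=0$ when
$\beta\le1\le\alpha$.
\end{proof}

\section{SRPT with Bounce (SRPT-B) and PSJF with Estimates (PSJF-E)}
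\label{sec:det}

\begin{lemma}
\label{lem:b}
If $s>z$, then under SRPT-B we have $C_\srptb-B\le L-(\alpha s-y)/(2\beta)$ and
$L\le2(s-y)$.
\end{lemma}

\begin{proof}
The rank is at most $y$ exactly at ages in $[z-y,z+y]$, so
$\ell=\min\{s-z+y,2y\}$. Thus
\[
\frac{s^2}{\ell^2}\ge\Bigl(1+\frac{z-y}\ell\Bigr)^2
\ge1+\frac{2(z-y)}{\ell}\ge\frac zy.
\]
This says that $\alpha\ell^2/(2y)\le\alpha s^2/(2z)$, which is the first claim.
For the second, either $s\le z+y$ and $L=z-y\le s-y$, or $s>z+y>2y$ and
$L=s\le2(s-y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Each part is an application of Proposition~\ref{prop:compare}.
\begin{enumerate}[(a)]
\item Under PSJF-E, $L=s$ and $\ell=0$, so the cost is~$s$. Since
$B\ge\alpha s^2/(2z)\ge s/2$, we may take $\kappa=1/2$.
\item We have $C_\srptb-B\le s/2$ when $s\le z$, by Lemma~\ref{lem:over}, and
$C_\srptb-B\le L\le s$ when $s>z$, by Lemma~\ref{lem:b}. We may take $\kappa=1$.
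\item When $s\le z$, Lemma~\ref{lem:over} and $\beta\le1$ give $C_\srptb\le B$.
When $s>z$, the assumptions $\alpha\ge1$ and $\alpha/\beta\ge4$ give
\[
\frac{\alpha s-y}{2\beta}\ge\frac\alpha{2\beta}(s-y)\ge2(s-y),
\]
so $C_\srptb\le B$ by Lemma~\ref{lem:b}. We may take $\kappa=0$.\qedhere
\end{enumerate}
\end{proof}

\section{Lower Bound for All Policies}
\label{sec:lower}

In the following instance, almost all jobs have size near~$1$, and a few have
size near $\alpha/\beta$. In heavy traffic, SRPT keeps its backlog in the large
jobs. A policy that cannot identify them needs about $\alpha/\beta$ times as many
jobs to hold the same work.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $b\in(1,\alpha/\beta)$ and $\delta>0$. Let $S$ have density proportional to
$e^{-s/\delta}$ on $[1,b]$, and let $Z$ be uniform on $[\beta b,\alpha]$ and
independent of~$S$. Then $\beta S\le Z\le\alpha S$. For $a\in[1,b)$, the law of
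$S-a$ given $S>a$ is that of an exponential with mean~$\delta$ conditioned to be
at most $b-a$, so its mean is at most~$\delta$. In particular $\E[S]\le1+\delta$,
and therefore
\begin{equation}
\label{eq:residual}
\E[(S-a)^+]\le(1+\delta)\P[S>a]\qquad\text{for all }a\ge0.
\end{equation}

Fix a policy~$\pi$, a time~$t$, and a job~$j$. Condition on the arrival times,
the estimates, the policy's random bits, and all sizes other than~$s_j$, and
suppose $j$ arrives by time~$t$. Conditionally, $s_j$ is still distributed
as~$S$. Let $a$ be the service that $j$ would receive by time~$t$ if its size
were~$b$. The policy's observations do not depend on $s_j$ until $j$ completes.
So $j$ is present at time~$t$ if and only if $s_j>a$, and its remaining size is
$(s_j-a)^+$. Applying~\eqref{eq:residual} and summing over~$j$ gives
\[
\E[W(t)]\le(1+\delta)\E[N(t)],
\]
where $W(t)$ is the total remaining work. Now $W(t)$ is at least the work under a
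non-idling policy, whose mean converges to the Pollaczek--Khinchine value
$\lambda\E[S^2]/(2(1-\rho))$. Hence, for every~$\pi$,
\begin{equation}
\label{eq:anypolicy}
(1-\rho)\E[T_\pi]\ge\frac{\E[S^2]}{2(1+\delta)}.
\end{equation}

Now let $\lambda\uparrow1/\E[S]$. The quantity $(1-\rho)g(r)$ is always at
most~$1$. It equals $1$ for $r\ge b$, and it tends to~$0$ for $r<b$ because
$\P[S>r]>0$. The function $\E[\min\{S,r\}^2]/(2r^2)$ has finite
integral~$\E[S]$. By Proposition~\ref{prop:srpt} and dominated convergence,
\begin{equation}
\label{eq:heavy}
(1-\rho)\E[T_\srpt]\to\int_b^\infty\frac{\E[S^2]}{2r^2}\d r=\frac{\E[S^2]}{2b}.
\end{equation}
Choose $b$ and $\delta$ with $b/(1+\delta)>\alpha/\beta-\varepsilon$. By
\eqref{eq:anypolicy} and~\eqref{eq:heavy}, once $\rho$ is close enough to~$1$,
every policy has approximation ratio at least $\alpha/\beta-\varepsilon$.
\end{proof}

\section{Conclusion}

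In the M/G/1 where sizes and estimates have densities, the worst-case price of
$(\beta,\alpha)$-bounded estimates is exactly $\alpha/\beta$. A single randomized
rank function attains it for all $\beta\le1\le\alpha$, and after one rescaling it
attains it for all $\alpha$ and~$\beta$. The deterministic policies SRPT-B and
PSJF-E come within additive terms of $1$ and~$1/2$.

We do not know whether a deterministic rank function can attain $\alpha/\beta$
for all $\beta\le1\le\alpha$. By Theorem~\ref{thm:det}(c), settling this for
SRPT-B requires only the range $\alpha/\beta<4$. Two other questions are the best
additive term for a fixed rank function when $\alpha<1$ or $\beta>1$, and whether
the decomposition in Lemma~\ref{lem:marginal}, which does not use bounded errors,
leads to guarantees when errors are unbounded.

\appendix

\section{Necessity of Knowing the Scale of the Estimates}
\label{app}

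\begin{proposition}
Let $\lambda=1/3$ and let $Z$ be uniform on $[2,3]$. Consider the two systems
$S=Z$ and $S=Z/2$, each of which has $\alpha/\beta=1$. Let $\pi$ be a non-idling,
possibly randomized policy that starts afresh in every busy period and is not
told which system it is in. Then $\pi$ has approximation ratio greater than~$1$
in at least one of the two systems.
\end{proposition}

\begin{proof}
Start a busy period at time~$0$ in both systems, using the same arrival times,
estimates, and random bits. Let $z_1$ be the first job's estimate. With positive
probability, a second job arrives at a time $a<1$ with estimate
$z_2\in(z_1-2a,\,z_1-a)$, and no third job arrives by time~$6$. The busy period
then consists of these two jobs.

If $S=Z$, then $z_2<z_1-a$, and the only schedule that minimizes total response
time serves job~2 during $(a,1)$. If $S=Z/2$, then $z_1/2-a<z_2/2$, and the only
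such schedule serves job~1 during $(a,1)$. No job completes before time~$1$, so
$\pi$ acts identically in the two systems until then. Hence, in at least one
system, its total response time over a busy period exceeds that of SRPT with
positive probability. It is never smaller than that of SRPT~\cite{schrage}, and
$\E[T_\srpt]$ is finite, so the renewal-reward theorem gives
$\E[T_\pi]>\E[T_\srpt]$ in that system.
\end{proof}

\end{document}
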